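\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}[1]{\mathbf{#1}}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\av}{av}

\title{The Square-Root Barrier: Computational Limits of\\ Learning a Signal from Shifted Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-reference alignment is the problem of learning a signal of length $L$ from $n$ copies, each shifted by an unknown amount and corrupted by Gaussian noise of variance $\sigma^2$. For a Gaussian signal and $\sigma^2=L/(\alpha\log L)$ with $\alpha>2$, Romanov, Bendory and Ordentlich showed that exhaustive search needs only $O(\sigma^2)$ observations. The number needed by an efficient method has remained open. We determine it up to logarithmic factors, with hardness measured by low-degree polynomials. For all $\sigma^4\ge L$, and for shifts from any finite Abelian group, an \emph{Efficient Recovery Theorem} gives a polynomial-time algorithm that uses $\sigma^6L^{-1/2}\operatorname{polylog}L$ observations. A \emph{Low-Degree Threshold Theorem} shows that, below this sample size, low-degree polynomials learn a vanishing fraction of the bispectrum, even when they are given the power spectrum. In the regime above, the threshold is $L^{5/2+o(1)}$, whereas exhaustive search needs fewer than $L$ observations. The same counting argument proves a low-degree form of the conjectured $\sqrt L$ barrier for heterogeneous alignment: for a mixture of $K\ge\sqrt L\operatorname{polylog}L$ Gaussian signals, the exact moments of order at most three do not allow a low-degree polynomial to predict the fourth.
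\end{abstract}

\noindent\textbf{Index Terms}: Multi-reference alignment, orbit recovery, Gaussian mixtures, sample complexity, bispectrum, low-degree polynomials, statistical--computational gap.

\section{Introduction}

\noindent\textbf{H}ow many noisy, randomly shifted copies of a signal does a fast algorithm need in order to learn it? The familiar answer is ``of order $\sigma^6$''~\cite{perry}. Second moments give only the Fourier magnitudes, and the phases first appear in the third moment, the bispectrum. This answer treats the length $L$ of the signal as a constant. In the motivating application, cryo-electron microscopy, the dimension is large.

Once $L$ grows, the answer changes. The observations come from a Gaussian mixture whose $L$ centers form a group orbit. Romanov, Bendory and Ordentlich~\cite{rbo} proved that for a standard Gaussian signal and $\sigma^2=L/(\alpha\log L)$ with $\alpha>2$, the unknown shifts cost almost nothing, and $O(\sigma^2)$ observations suffice. Their estimator searches an exponentially large set. It has not been known whether an efficient estimator can match it, or how many observations an efficient estimator needs.

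We show that the efficient sample size is $\sigma^6/\sqrt L$, up to logarithmic factors, when the noise is too strong for two observations to be aligned with each other. At this sample size every entry of the empirical bispectrum is dominated by noise. Products of two entries, however, can be arranged in $L$ matrices, one for each character of the group, and each matrix is close to rank one. The leading vectors of these matrices determine the signal.

The lower bound concerns polynomial estimators of low degree, a standard model of efficient computation that covers spectral methods and approximate message passing~\cite{sw}. Their power is controlled by the number of flows on certain connected graphs. Each cubic vertex multiplies that number by $\sqrt L$ and costs a factor $n/\sigma^6$, which locates the threshold. When the noise is replaced by $K$ competing signals, the cost of a vertex becomes $1/K$, and the same count gives a barrier at $K=\sqrt L$.

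\subsection{Contributions}

The results have two direct consequences for estimation:
\begin{enumerate}
\item \textbf{A saving of $\sqrt L$ observations per $\sigma^6$.} Recovery needs about $\sqrt L$ times fewer observations than are needed to resolve one bispectrum entry by averaging.
\item \textbf{A polynomial gap} (Corollary~\ref{cor:gap}). For $\sigma^2=L^{\beta+o(1)}$ with any $\beta>1/2$, low-degree methods need polynomially more observations than exhaustive search.
\end{enumerate}
They follow from the first two of our three theorems:
\begin{enumerate}\setcounter{enumi}{2}
\item \textbf{Efficient Recovery Theorem} (Theorem~\ref{thm:alg}): A polynomial-time algorithm has relative error $(1+\sigma^6/n)/\sqrt L$, up to logarithmic factors.
\item \textbf{Low-Degree Threshold Theorem} (Theorem~\ref{thm:ld}): The error of the best low-degree estimator passes from trivial to vanishing at $n=\sigma^6/\sqrt L$, up to logarithmic factors.
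\item \textbf{Heterogeneity Barrier} (Theorem~\ref{thm:het}): For $K\ge CD^{18}\sqrt L$ signals, polynomials of degree $D$ in the exact first three moments explain an $O(1/K)$ fraction of the nondegenerate fourth moments.
\end{enumerate}

\subsection{Notation}

The letters $c,C$ denote positive absolute constants, and $L$ is larger than an absolute constant. We put $R=\log L$ and write $A\lesssim B$ for $A\le R^CB$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, the conjugate transpose is $(\cdot)^H$, and $\circ$ is the entrywise product. For a random scalar or matrix, $\|\bb A\|_{(q)}=(\E\|\bb A\|^q)^{1/q}$. Joint cumulants are written $\kappa(\cdot,\dots,\cdot)$ and are complex multilinear. To \emph{clip} a vector at $r$ is to project each entry onto the disc of radius $r$. This does not increase the distance to any vector whose entries lie in that disc. If $\bb M$ has largest singular value $s_1$ and corresponding unit left singular vector $\bb u$, then $\tp(\bb M)=\sqrt{s_1}\,\bb u$.

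\subsection{Organization}

Section~\ref{sec:frame} sets up the model and the counting lemma. Sections~\ref{sec:alg} and~\ref{sec:ld} give the algorithm and the low-degree threshold. Section~\ref{sec:gap} compares them with exhaustive search. Section~\ref{sec:het} treats mixtures of signals, and Section~\ref{sec:disc} states the limits of the results.

\subsection{Related Work}

\textbf{Statistical rates.} The $\sigma^6$ law is due to Perry et al.~\cite{perry}. The connection between moments and sample complexity extends to general group actions~\cite{bandeira} and other latent-variable models~\cite{balanov}. The closest earlier works are~\cite{rbo} and that of Dou, Fan and Zhou~\cite{dfz}, who obtain minimax rates with explicit dependence on the dimension for continuous shifts. Their lower bounds hold for all estimators and so cannot detect a computational gap.

\textbf{Bispectrum inversion.} Efficient methods include frequency marching, phase unwrapping, tensor decomposition and spectral methods~\cite{bendory,perry,czz}, with recent extensions to dihedral and projected models~\cite{weicht}. To our knowledge, none has a guarantee for $n=o(\sigma^6)$ when $\sigma^4\gg L$. Our first step adapts the matrix $\sum_i\bb T_i\otimes\bb T_i$ that Hopkins, Shi and Steurer~\cite{hss} form from the slices of a tensor. Related contractions are used in~\cite{mw}. Our unwrapping step uses the averaging argument familiar from approximate representations~\cite{kazhdan}. Related stability bounds for bispectrum phases appear in~\cite{dfz}.

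\textbf{Low-degree lower bounds.} We use the cumulant inequality of Schramm and Wein~\cite{sw}. It has been applied to Gaussian mixtures with independent centers~\cite{egv}, and low-degree bounds are also known for multi-frequency synchronization~\cite{kbk}. Here all centers are generated by one vector. The resulting conservation law for frequencies is what determines the threshold.

\textbf{Heterogeneous alignment.} Counting parameters suggests that three moments determine up to about $L/6$ signals. Boumal et al.~\cite{boumal} found numerically that recovery stops near $\sqrt L$, and this gap has been conjectured to be inherent; see~\cite{bandeira,mw}. Wein~\cite{weinthesis} gave an efficient algorithm for $\sqrt L/\operatorname{polylog}L$ random signals. He later proved a low-degree barrier for decomposing tensors with independent components~\cite{weintensor}. That result does not apply to orbits. Our proof follows the dual-certificate strategy of~\cite{weintensor,sohn}, with a certificate built from a change of parameters in an exponential family.

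\section{Mathematical Framework}\label{sec:frame}

\subsection{Signal Model}

Let $G$ be an Abelian group of order $L$, acting on $\mathbb R^G$ by $(g\cdot\bb X)_h=X_{h+g}$. The classical case is $G=\mathbb Z_L$. We observe
\begin{equation}
\bb Y_i=g_i\cdot\bb X+\sigma\bb Z_i,\qquad i=1,\dots,n,
\end{equation}
where the $g_i$ are uniform, the $\bb Z_i$ are standard Gaussian, all are independent, and $\sigma$ is known.

The characters $\chi_\omega$ are indexed by \emph{frequencies} $\omega$ in the dual group, written additively. The unitary Fourier transform $\bb x$ of $\bb X$ satisfies $x_{-\omega}=\bar x_\omega$, and a shift by $g$ multiplies $x_\omega$ by $\chi_\omega(g)$. The \emph{bispectrum} $\bb B=\bb B(\bb x)$ has the shift-invariant entries
\[
B_{ab}=x_ax_b\bar x_{a+b}.
\]

\begin{condition}[Regular Spectrum]\label{cond}
The Fourier magnitudes satisfy:
\begin{enumerate}
\item[(R1)] $|x_\omega|\le R$ for all $\omega$;
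\item[(R2)] $|x_\omega|\ge1/4$ for at least $3L/4$ frequencies;
\item[(R3)] $\bigl|\sum_\omega(|x_\omega|^2-1)\chi_\omega(g)\bigr|\le R\sqrt L$ for all $g$.
\end{enumerate}
\end{condition}

A flat spectrum is regular. A standard Gaussian signal is regular with probability $1-o(1)$. Indeed, its coefficients are independent across the classes $\{\pm\omega\}$, and (R1) and (R3) follow from Gaussian tails, Bernstein's inequality and a union bound. Condition (R2) follows from $\Pr(|x_\omega|<1/4)<1/5$ and the law of large numbers.

Excluding the small coefficients in (R2) gives, for all $\omega,\eta$,
\begin{equation}\label{eq:mass}
\sum_a|x_ax_{a+\omega}|^2\ge cL,\qquad
\sum_a|x_ax_{a+\eta}x_{a+\eta+\omega}|^2\ge cL,\qquad
\sum_{(a,b)\in\mathcal T}|B_{ab}|^2\ge cL^2,
\end{equation}
where $\mathcal T=\{(a,b):a,b,a+b\ne0\}$. It also gives $\|\bb x\|^2\ge cL$.

\subsection{Low-Degree Estimation}

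\begin{definition}[Low-Degree Error]
Fix $x_0$ and a regular family of magnitudes $|x_\omega|$. Draw the remaining phases independently across the classes $\{\pm\omega\}$, uniformly on the circle, or on $\{\pm1\}$ if $2\omega=0$. Define
\[
\MMSE_D=\frac{\sum_{(a,b)\in\mathcal T}\inf_f\E|f(\bb Y_1,\dots,\bb Y_n)-B_{ab}|^2}{\sum_{(a,b)\in\mathcal T}|B_{ab}|^2},
\]
where $f$ ranges over complex polynomials of degree at most $D$.
\end{definition}

This prior is the law of a standard Gaussian signal conditioned on $x_0$ and on its magnitudes. The coefficients of $f$ may depend on that information. The zero estimator has error $1$.

\begin{remark}[Choice of Target]
The signal is identifiable only up to a shift, so the target must be invariant. Recovering the signal also recovers $\bb B$. Suppose that $\|\hat{\bb x}-g\cdot\bb x\|\le\epsilon\sqrt L$, and clip each $\hat x_\omega$ at $|x_\omega|$. Changing one factor at a time and applying Cauchy--Schwarz gives
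$\|\bb B(\hat{\bb x})-\bb B\|_F\le3\epsilon\sqrt L\,(\sum_\omega|x_\omega|^4)^{1/2}$. For a Gaussian signal this is $O(\epsilon L)$ with high probability.
\end{remark}

\subsection{Frequency Diagrams}

\begin{definition}[Diagram]
Consider finitely many vertices, each holding some \emph{slots}. Each slot carries a nonzero frequency, and the frequencies at each vertex sum to zero. A \emph{diagram} is a perfect matching of the slots in which matched slots carry opposite frequencies. We view it as a multigraph, with loops allowed.
\end{definition}

\begin{lemma}[Flow Count]\label{lem:flow}
\leavevmode
\begin{enumerate}
\item[(i)] No edge of a diagram is a bridge.
\item[(ii)] Fix slots and a matching that form a connected multigraph with $p+1$ vertices and $E$ edges. At most $L^{E-p}$ assignments of frequencies make it a diagram.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i).} Add the frequencies at all vertices on one side of a bridge. The total is zero and the internal edges cancel, so the bridge would carry frequency zero.

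\textit{Part (ii).} Choose the values on the $E-p$ edges outside a spanning tree. The zero-sum conditions then determine the tree edges, starting at the leaves.
\end{proof}

\section{The Efficient Recovery Theorem}\label{sec:alg}

Throughout this section, $\bb X$ is a fixed signal satisfying Condition~\ref{cond}, $\sigma^4\ge L$ and $n\ge L$. We put
\[
\tau^2=\sigma^6/n,\qquad \delta=(1+\tau^2)/\sqrt L,\qquad q=\lceil R^2\rceil .
\]

\subsection{The Estimator}

We first clone each observation, a standard Gaussian device (see, e.g.,~\cite{bbh}). Adding independent imaginary noise of variance $\sigma^2$ to $\bb Y_i$ makes its noise $\mathcal{CN}(\bb 0,2\sigma^2\bb I)$. For $k=1,2,3$, add $e^{2\pi\mathrm ik/3}\boldsymbol\xi_i+e^{4\pi\mathrm ik/3}\boldsymbol\xi_i'$, where $\boldsymbol\xi_i,\boldsymbol\xi_i'$ are independent with that same law. Take Fourier transforms. This gives three copies $\bb y_i^1,\bb y_i^2,\bb y_i^3$ of $g_i\cdot\bb x$ with independent $\mathcal{CN}(\bb 0,6\sigma^2\bb I)$ noises.

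A batch $I$ of $\lfloor n/3\rfloor$ observations gives the unbiased estimate
\begin{equation}\label{eq:bhat}
\hat B_{ab}=\frac1{|I|}\sum_{i\in I}y^1_{ia}\,y^2_{ib}\,\overline{y^3_{i,a+b}} .
\end{equation}
The characters cancel in each summand and the noise is circular. In the analysis we may therefore take every $g_i$ to be zero.

\begin{algorithm}[ht]
\caption{Recovery from rank-one blocks}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\hat{\bb B}^1,\hat{\bb B}^2,\hat{\bb B}^3$ from three disjoint batches.
\STATE For each $\omega$, form $M^\omega_{ab}=\hat B^1_{a+\omega,b}\,\overline{\hat B^2_{a,b+\omega}}$. Let $\bb w^\omega$ be $\tp(\bb M^\omega)$ clipped at $R^2$.
\STATE Put $\theta(\omega,\eta)=\frac1{2\pi}\arg\sum_aw^\omega_{a+\eta}w^\eta_a\overline{w^{\omega+\eta}_a}$. Compute $\psi$ from $\theta$ by Lemma~\ref{lem:unwrap}.
\STATE Form $P_{a+\omega,a}=e^{-2\pi\mathrm i\psi(\omega)}w^\omega_a$. Let $\tilde{\bb x}$ be $\tp(\bb P)$ clipped at $R$.
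\STATE Put $\Lambda=\sum_{a,b}\hat B^3_{ab}\,\overline{\tilde x_a\tilde x_b}\,\tilde x_{a+b}$. Return the real part $\hat{\bb X}$ of the inverse Fourier transform of $(\Lambda/|\Lambda|)\tilde{\bb x}$.
\end{algorithmic}
\end{algorithm}

\subsection{Rank-One Blocks}

We use the matrix moment inequality of~\cite[Theorem~A.1]{cgt}, after symmetrization and Hermitian dilation. For independent random square matrices $\bb Q_i$ of size at most $L$, and $q\ge2\log(2L)$,
\begin{equation}\label{eq:ros}
\Bigl\|\sum_i(\bb Q_i-\E\bb Q_i)\Bigr\|_{(q)}\le C\sqrt{qv}+Cq\,\bigl\|\max_i\|\bb Q_i\|\bigr\|_{(q)},
\end{equation}
where $v$ is the larger of $\|\sum_i\E\bb Q_i\bb Q_i^H\|$ and $\|\sum_i\E\bb Q_i^H\bb Q_i\|$.

\begin{lemma}[Bispectrum Noise]\label{lem:noise}
Let $\bb N=\hat{\bb B}-\bb B$ for one batch. Then:
\begin{enumerate}
\item[(i)] $\|\max_{a,b}|N_{ab}|\|_{(q)}\lesssim\tau$.
\item[(ii)] Each column of $\bb N$ has covariance of norm $\lesssim\tau^2$.
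\item[(iii)] $\|\bb W\circ\bb N\|_{(q)}\lesssim\tau\sqrt L$ for every fixed $\bb W$ with $|W_{ab}|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i).} Each summand of~\eqref{eq:bhat} has $(q)$-norm $\lesssim\sigma^3$. The scalar case of~\eqref{eq:ros} gives $\|N_{ab}\|_{(q)}\lesssim\sigma^3(n^{-1/2}+n^{1/q-1})\lesssim\tau$. The maximum over entries costs a factor $L^{2/q}\le e$.

\textit{Part (ii).} Fix $b$. The second-moment matrix of column $b$ of one summand has $(a,a')$ entry
\[
\E\bigl[y^1_a\overline{y^1_{a'}}\bigr]\;\E|y^2_b|^2\;\E\bigl[\overline{y^3_{a+b}}\,y^3_{a'+b}\bigr].
\]
Its modulus is $\lesssim\sigma^6$ if $a=a'$ and $\lesssim\sigma^2$ otherwise. Bounding the norm by the row sums gives $\lesssim\sigma^6+L\sigma^2\lesssim\sigma^6$. Now divide by $|I|$.

\textit{Part (iii).} Let $\bb Q_i$ be the $i$th summand multiplied entrywise by $\bb W$. Summing the last bound over the columns gives $\|\E\bb Q_i\bb Q_i^H\|\lesssim L\sigma^6$. By symmetry the same holds for $\E\bb Q_i^H\bb Q_i$. The Frobenius norm gives $\|\bb Q_i\|_{(q)}\lesssim L\sigma^3$. Hence~\eqref{eq:ros} yields
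\[
\|\bb W\circ\bb N\|_{(q)}\lesssim\tau\sqrt L+n^{1/q-1}L\sigma^3 .
\]
Since $n\ge L$, we have $n^{1/q-1}L=L^{1/q}(L/n)^{1-1/q}\le e\sqrt{L/n}$.
\end{proof}

\begin{lemma}[Block Approximation]\label{lem:block}
Let $v^\omega_a=x_{a+\omega}\bar x_a$. For every $\omega$,
\[
\|\bb M^\omega-\bb v^\omega(\bb v^\omega)^H\|_{(q)}\lesssim\delta L .
\]
\end{lemma}

\begin{proof}
Without noise, the $(a,b)$ entry of $\bb M^\omega$ is $v^\omega_a\,\overline{v^\omega_b}\,|x_{a+b+\omega}|^2$. After a permutation of its columns, the matrix $(|x_{a+b+\omega}|^2-1)_{a,b}$ is a convolution operator. Its singular values are the quantities in (R3). Since $|v^\omega_a|\le R^2$, the noiseless matrix is within $\lesssim\sqrt L$ of $\bb v^\omega(\bb v^\omega)^H$.

The noise contributes $N^1_{a+\omega,b}\overline{\hat B^2_{a,b+\omega}}+B_{a+\omega,b}\overline{N^2_{a,b+\omega}}$. For the first matrix, condition on batch~2 and apply Lemma~\ref{lem:noise}(iii), then (i). This gives $\lesssim(1+\tau)\tau\sqrt L$. The second matrix has $(q)$-norm $\lesssim\tau\sqrt L$.
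\end{proof}

\begin{remark}[Origin of the Blocks]
The direct sum of the matrices $\bb v^\omega(\bb v^\omega)^H$ is the average over $G$ of the outer product of the single vector $\bb x\otimes\bar{\bb x}$. Averaging removes the terms that couple different characters. Each block therefore reveals its vector only up to a phase, and the next step restores these $L$ phases.
\end{remark}

\subsection{Phase Unwrapping}

For real functions of one or two frequencies, define
\begin{align*}
\partial\phi(\omega,\eta)&=\phi(\omega)+\phi(\eta)-\phi(\omega+\eta),\\
\partial\theta(\omega,\eta,\zeta)&=\theta(\omega,\eta)+\theta(\omega+\eta,\zeta)-\theta(\eta,\zeta)-\theta(\omega,\eta+\zeta),\\
\av\theta(\omega)&=L^{-1}\textstyle\sum_\eta\theta(\omega,\eta).
\end{align*}
Substitution gives $\partial\partial\phi=0$ and $\av\partial\phi=\phi$. If $\partial z=0$, then averaging over $\zeta$ gives $z=\partial\av z$.

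\begin{lemma}[Unwrapping]\label{lem:unwrap}
Suppose that $\theta=\partial\phi+k^*+u$, where $k^*$ is integer-valued and $|u|\le\epsilon<1/8$ everywhere. From $\theta$ alone, one can compute in polynomial time a function $\psi$ such that, for some $g\in G$ and all $\omega$,
\[
\bigl|e^{2\pi\mathrm i(\phi(\omega)-\psi(\omega))}-\chi_\omega(g)\bigr|\le2\pi\epsilon .
\]
\end{lemma}

\begin{proof}
Since $|\partial u|<1/2$, rounding $\partial\theta$ gives $\partial k^*$. Find any integer solution $k$ of $\partial k=\partial k^*$. Systems of linear equations over the integers can be solved in polynomial time~\cite{kb}. Put $\psi=\av(\theta-k)$ and $z=k^*-k$, so that $\psi=\phi+\av z+\av u$. As $\partial z=0$, the function $\partial\av z=z$ is integer-valued. Hence $\omega\mapsto e^{-2\pi\mathrm i\av z(\omega)}$ is a character of the dual group, and it equals $\chi_\omega(g)$ for some $g$. Finally, $|\av u|\le\epsilon$.
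\end{proof}

\subsection{Recovery}

\begin{theorem}[Efficient Recovery]\label{thm:alg}
There is an absolute constant $C_1$ with the following property. Let $\bb X$ satisfy Condition~\ref{cond}, let $\sigma^4\ge L$, and suppose that
\begin{equation}\label{eq:eps}
\epsilon:=(\log L)^{C_1}\,\frac{1+\sigma^6/n}{\sqrt L}\le1 .
\end{equation}
Algorithm~\ref{alg} uses $O(nL^2)+L^{O(1)}$ operations, and with probability at least $1-1/L$,
\[
\min_{g\in G}\|\hat{\bb X}-g\cdot\bb X\|\le\epsilon\sqrt L .
\]
\end{theorem}

\begin{proof}
Condition~\eqref{eq:eps} implies $n\ge L$. The constants hidden in $\lesssim$ do not depend on $C_1$. For $C_1$ large, every relative error below that is $\lesssim\delta$ is therefore smaller than $\min(\epsilon,1/10)$.

We use one perturbation fact. If $\|\bb M-\bb v\bb v^H\|\le\rho\|\bb v\|^2$ with $\rho\le1/2$, then $\tp(\bb M)$ is within $C\rho\|\bb v\|$ of a unimodular multiple of $\bb v$. Indeed, $|s_1-\|\bb v\|^2|\le\rho\|\bb v\|^2$. Moreover, $s_1\bb u$ is the image under $\bb M$ of a unit vector, so its component orthogonal to $\bb v$ has norm at most $\rho\|\bb v\|^2$.

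\textit{Step 2.} By Markov's inequality, a variable exceeds $e$ times its $(q)$-norm with probability at most $e^{-q}$. Thus the bound of Lemma~\ref{lem:block} holds for all $\omega$, except with probability $Le^{-q}$. By~\eqref{eq:mass} and the perturbation fact, there are real numbers $\phi(\omega)$ with
\begin{equation}\label{eq:w}
\|\bb w^\omega-e^{2\pi\mathrm i\phi(\omega)}\bb v^\omega\|\lesssim\delta\sqrt L .
\end{equation}

\textit{Step 3.} Replace each $\bb w$ in the sum defining $\theta(\omega,\eta)$ by its approximation in~\eqref{eq:w}. All entries are at most $R^2$ in modulus, so Cauchy--Schwarz shows that the sum changes by $\lesssim\delta L$. It becomes
\[
e^{2\pi\mathrm i\,\partial\phi(\omega,\eta)}\sum_a|x_ax_{a+\eta}x_{a+\eta+\omega}|^2 .
\]
By~\eqref{eq:mass}, $\theta$ equals $\partial\phi$ modulo $1$, up to a uniform error $\lesssim\delta$. Let $g$ be given by Lemma~\ref{lem:unwrap}, and put $\bb x'=g\cdot\bb x$.

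\textit{Step 4.} Since $\chi_\omega(g)v^\omega_a=x'_{a+\omega}\overline{x'_a}$, summing the squared errors over $\omega$ gives $\|\bb P-\bb x'\bb x'^H\|_F\lesssim\delta L$. Hence $\|\tilde{\bb x}-e^{\mathrm i\gamma}\bb x'\|\lesssim\delta\sqrt L$ for some real $\gamma$.

\textit{Step 5.} Batch~3 is independent of $\tilde{\bb x}$. Apply Lemma~\ref{lem:noise}(iii) with $W_{ab}=\tilde x_{a+b}/R$. Except with probability $e^{-q}$, replacing $\hat{\bb B}^3$ by $\bb B$ changes $\Lambda$ by $\lesssim\tau\sqrt L\,\|\tilde{\bb x}\|^2\lesssim\delta L^2$. Replacing $\tilde{\bb x}$ by $e^{\mathrm i\gamma}\bb x'$ changes it by a further $\lesssim\delta L^2$. The result is $e^{-\mathrm i\gamma}\|\bb B\|_F^2$. By~\eqref{eq:mass}, $|\Lambda/|\Lambda|-e^{-\mathrm i\gamma}|\lesssim\delta$, and so $\|\hat{\bb X}-g\cdot\bb X\|\lesssim\delta\sqrt L$.

The failure probability is at most $(L+1)e^{-q}\le1/L$. Step~1 costs $O(nL^2)$, and the other steps cost $L^{O(1)}$.
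\end{proof}

\section{The Low-Degree Threshold Theorem}\label{sec:ld}

Let $\Pi_D$ denote orthogonal projection in $L^2$ onto the polynomials of degree at most $D$ in the data. We use the following result of Schramm and Wein~\cite[Theorem~2.2]{sw}, written with ordered indices. Suppose that the data are $\bb S+\sigma\bb Z$, where $\bb S$ is a bounded real random vector and $\bb Z$ is an independent standard Gaussian vector. For a bounded real function $\xi$ of $\bb S$,
\begin{equation}\label{eq:sw}
\E|\Pi_D\xi|^2\le\sum_{m=0}^D\frac1{m!\,\sigma^{2m}}\sum_{j_1,\dots,j_m}|\kappa(\xi,S_{j_1},\dots,S_{j_m})|^2 .
\end{equation}
Adding the bounds for the real and imaginary parts extends it to complex $\xi$. The inner sum is the squared Frobenius norm of a tensor, so it may be evaluated in the Fourier basis.

\begin{theorem}[Low-Degree Threshold]\label{thm:ld}
Fix any regular spectrum.
\begin{enumerate}
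\item[(i)] \textbf{(Below the threshold)} If $D\ge1$ and
\[
\max(n,L)\le\frac{c\,\sigma^6}{\sqrt L\,D^8\log^6L},
\]
then $\MMSE_D\ge1-C(\log L)^6/\sqrt L$.
\item[(ii)] \textbf{(Above the threshold)} If $\sigma^4\ge L$ and~\eqref{eq:eps} holds with $C_1$ large enough, then $\MMSE_D\le\epsilon^2$ for $D=6\lceil\log L\rceil+3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (i).} Put $S_{i\omega}=\chi_\omega(g_i)x_\omega$. For $(a,b)\in\mathcal T$, consider
\[
\kappa=\kappa(B_{ab},S_{i_1\omega_1},\dots,S_{i_m\omega_m}).
\]
Form a root vertex with slots $a,b,-a-b$. For each distinct index $i$, form a vertex with one slot $\omega_k$ for each $k$ such that $i_k=i$. Let $p$ be the number of these vertices. Suppose that $\kappa\ne0$. We claim that $p\le m/3$ and that the slots admit a connected diagram.

First, every $\omega_k$ is nonzero, because $S_{i0}$ is constant. Translating $g_i$ by $g$ preserves the joint law and multiplies $\kappa$ by $\chi_\eta(g)$, where $\eta$ is the sum of the frequencies at vertex $i$. Thus $\eta=0$. In particular, no vertex has a single slot.

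Next, suppose that vertex $i$ has exactly two slots, $\omega$ and $-\omega$. Recall that
\begin{equation}\label{eq:cum}
\kappa(\xi_0,\dots,\xi_m)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\E\prod_{k\in A}\xi_k ,
\end{equation}
where $\pi$ ranges over set partitions. A partition that separates $S_{i\omega}$ from $S_{i,-\omega}$ contributes zero, by averaging over $g_i$. So $\kappa$ is unchanged if these two arguments are merged into their product. That product is the constant $|x_\omega|^2$, which forces $\kappa=0$. Every vertex therefore has at least three slots, and $p\le m/3$.

Rotating the phase of $x_\omega$ also preserves the law. Hence $\omega$ and $-\omega$ occupy equally many slots, and $\omega$ occupies an even number if $2\omega=0$. So a diagram exists. In particular $m$ is odd, and therefore $m\ge3$.

Choose a diagram with the fewest components, and suppose that it has more than one. If one component shared no class $\{\pm\omega\}$ with the others, the arguments of $\kappa$ would split into two independent families, and $\kappa$ would vanish. Thus two components contain edges $\{s,t\}$ and $\{s',t'\}$, where $s,s'$ carry the same frequency. Replace these edges by $\{s,t'\}$ and $\{s',t\}$. Neither removed edge is a bridge, by Lemma~\ref{lem:flow}(i), so the two components merge. This contradiction proves the claim.

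We now count. There are at most $\binom npp^m$ sequences $(i_1,\dots,i_m)$ with $p$ distinct values, and at most $(m+3)^{(m+3)/2}$ matchings of the slots. By Lemma~\ref{lem:flow}(ii), each connected matching allows at most $L^{(m+3)/2-p}$ choices of $(a,b,\omega_1,\dots,\omega_m)$. Formula~\eqref{eq:cum} gives $|\kappa|\le(m+1)^{m+1}R^{m+3}$. With $\nu=\max(1,n/L)$,
\[
\sum_{p\le m/3}\binom npp^mL^{-p}\le e\,m^m\nu^{m/3}.
\]
Substitute these bounds into~\eqref{eq:sw} and use $m!\ge(m/e)^m$. This gives
\[
\sum_{(a,b)\in\mathcal T}\E|\Pi_DB_{ab}|^2\le R^6L^{3/2}\sum_{m=3}^D\Bigl(\frac{Cm^{5/2}R^2\nu^{1/3}\sqrt L}{\sigma^2}\Bigr)^m .
\]
The cube of the bracket is at most $C^3D^8R^6\max(n,L)\sqrt L/\sigma^6$, which is at most $1/8$ for $c$ small. The right side is then at most $R^6L^{3/2}$. Divide by the last sum in~\eqref{eq:mass}.

\textit{Part (ii).} Fix the phases and a frequency $\omega$. The number $\|\bb v^\omega\|^2$ depends only on the known magnitudes. Write
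\[
\bb A=\bb M^\omega/\|\bb v^\omega\|^2=\bb J+\boldsymbol\Delta,
\]
where $\bb J$ is the orthogonal projection onto $\bb v^\omega$. By Lemma~\ref{lem:block}, $\rho:=\|\boldsymbol\Delta\|_{(q)}\lesssim\delta$.

Let $s=\lceil\log L\rceil$, and take $C_1$ so large that $\rho\le1/s$. In the expansion of $\bb A^s$, every word containing $\bb J$ has rank at most one, so its Frobenius and operator norms agree. Since $q\ge2s$,
\[
\bigl(\E\|\bb A^s-\bb J\|_F^2\bigr)^{1/2}\le(1+\rho)^s-1+\sqrt L\,\rho^s\lesssim\delta .
\]
The conjugate of column $\omega$ of $\bb B$ is $\bb b=\bar x_\omega\bb v^\omega$, and $\bb J\bb b=\bb b$. Let $\bb b+\bb e$ be the conjugate of the same column of $\hat{\bb B}^3$. Independence of the batches and Lemma~\ref{lem:noise}(ii) give
\[
\E\|\bb A^s(\bb b+\bb e)-\bb b\|^2\lesssim\delta^2L+\tau^2\,\E\|\bb A^s\|_F^2\lesssim\delta^2L .
\]
The entries of this estimate have degree $6s+3$ in the observations. Averaging over the auxiliary cloning noise increases neither the degree nor the error. Summing over $\omega$ and using~\eqref{eq:mass} gives $\MMSE_D\lesssim\delta^2$.
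\end{proof}

\section{The Gap Between Statistics and Computation}\label{sec:gap}

The following simple bound shows that the obstruction in Theorem~\ref{thm:ld}(i) is computational also at noise levels beyond the range $\alpha>2$ of~\cite{rbo}. We do not claim that it is optimal.

\begin{proposition}[Exhaustive Search]\label{prop:search}
Let $\bb X$ satisfy Condition~\ref{cond}, and let $\sigma^4\ge L$ and $n\ge(L+\sigma^6/L)(\log L)^C$. Some estimator achieves $\min_g\|\hat{\bb X}-g\cdot\bb X\|=o(\sqrt L)$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Take a $1/L$-net, in the maximum norm, of the complex vectors with entries of modulus at most $R$. It can be chosen with log-cardinality $\lesssim L$. For each pair $\bb x',\bb x''$ in the net, define $\ell(\cdot)=\operatorname{Re}\langle\bb B(\bb x')-\bb B(\bb x''),\cdot\rangle$.

Consider one summand of~\eqref{eq:bhat}. Two distinct entries are independent unless they agree in one of $a$, $b$, $a+b$, and then their covariance is $\lesssim\sigma^2$. So $\ell$ of a summand has variance $\lesssim L^2\sigma^6+L^3\sigma^2\lesssim L^2\sigma^6$. Medians of means, with $L\operatorname{polylog}L$ blocks, estimate all the numbers $\ell(\bb B)$ simultaneously within $\Delta\lesssim L\sigma^3\sqrt{L/n}$, with probability $1-o(1)$.

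Let $\bb x'$ be the net point whose bispectrum has the smallest maximal discrepancy from these estimates. The net point $\bb x''$ nearest to $\bb x$ has discrepancy $\lesssim\Delta+L$. The functional of this pair gives $\|\bb B(\bb x')-\bb B(\bb x'')\|_F^2\lesssim\Delta+L$. Hence
\[
\delta':=\frac{\|\bb B(\bb x')-\bb B\|_F}{L}+\frac1{\sqrt L}\lesssim\Bigl(\frac{\sigma^6}{nL}\Bigr)^{1/4}+\frac1{\sqrt L}.
\]
Run Steps 2--5 of Algorithm~\ref{alg} with $\bb B(\bb x')$ in place of all three batches. Bounding operator norms by Frobenius norms, the proof of Theorem~\ref{thm:alg} applies with $\delta'$ in place of $\delta$.
\end{proof}

\begin{corollary}[The Gap]\label{cor:gap}
Let $\bb X$ be standard Gaussian, $\sigma^2=L^{\beta+o(1)}$ with $\beta>1/2$, and $n=L^{\lambda+o(1)}$. With probability $1-o(1)$:
\begin{enumerate}
\item[(i)] If $\lambda>3\beta-1/2$, Algorithm~\ref{alg} has vanishing relative error.
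\item[(ii)] If $\lambda<3\beta-1/2$, then $\MMSE_D=1-o(1)$ for all $D\le L^{c'}$, where $c'=c'(\beta,\lambda)>0$.
\item[(iii)] If $\lambda>\max(1,3\beta-1)$, exhaustive search has vanishing relative error.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:alg}, Theorem~\ref{thm:ld}(i) and Proposition~\ref{prop:search}. For (ii), note that $3\beta-1/2>1$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Sample sizes for a Gaussian signal, up to logarithmic factors.}\label{tab}
\begin{tabular}{lcc}
\toprule
Noise level & Suffices for exhaustive search & Efficient threshold\\
\midrule
$\sigma^2=L^\beta$, $\beta>1/2$ & $L+\sigma^6/L$ & $\sigma^6/\sqrt L$\\
$\sigma^2=L/(\alpha\log L)$, $\alpha>2$, $G=\mathbb Z_L$ & $L$ (from~\cite{rbo}) & $L^{5/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The Jump at $\sigma^4=L$]
Table~\ref{tab} covers $\beta>1/2$. For $0<\beta<1/2$, the classical method of aligning observations by cross-correlation succeeds, since the peak has height about $L$ and the fluctuations are $\lesssim\sigma^2\sqrt L$. It needs $O(\sigma^2)$ observations for fixed accuracy. The exponent of the efficient sample size therefore jumps from $1/2$ to $1$ as $\beta$ crosses $1/2$.
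\end{remark}

\section{Application: Heterogeneous Mixtures}\label{sec:het}

\subsection{Signal Model}

Let $\bb X^1,\dots,\bb X^K$ be independent standard Gaussian vectors in the subspace $x_0=0$. The data are now the \emph{exact} moments of order at most three of the uniform mixture of their orbits. In the Fourier basis, these are the numbers
\[
\frac1K\sum_{j=1}^K\prod_{\omega\in\alpha}x^j_\omega,\qquad\alpha\in\mathcal A,
\]
where $\mathcal A$ consists of the multisets of two or three nonzero frequencies with sum zero.

The target is the fourth moment. Let $\mathcal Q$ be the set of ordered quadruples of nonzero frequencies with sum zero in which no two entries sum to zero. Then $|\mathcal Q|\ge L^3-7L^2$. For $\gamma\in\mathcal Q$, put
\[
\varphi_\gamma(\bb X)=\prod_{\omega\in\gamma}x_\omega,\qquad
\Phi_\gamma=\frac1{\sqrt K}\sum_{j=1}^K\varphi_\gamma(\bb X^j).
\]
We have $\E\Phi_\gamma=0$ and $\E|\Phi_\gamma|^2\ge1$. This target is invariant under relabeling the signals and under shifting each of them. Any procedure that recovers the $K$ orbits computes it.

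\subsection{The Barrier}

\begin{theorem}[Heterogeneity Barrier]\label{thm:het}
There is an absolute constant $C_2$ such that, if $K\ge C_2D^{18}\sqrt L$, then
\[
\frac1{|\mathcal Q|}\sum_{\gamma\in\mathcal Q}\E|\Pi_D\Phi_\gamma|^2\le\frac{C_2}{K}.
\]
\end{theorem}

\begin{proof}
There is no noise, so~\eqref{eq:sw} is unavailable. We construct a random variable of small norm that has the same projection as $\Phi_\gamma$.

\textit{Step 1: Cumulants.} For a single signal and $\alpha\in\mathcal A$, let $V_\alpha$ be $\prod_{\omega\in\alpha}x_\omega$, centered and divided by $\sqrt{\alpha!}$. Here $\alpha!$ is the product of the factorials of the multiplicities. The data are affinely equivalent to the sums $T_\alpha=\sum_jV_\alpha(\bb X^j)$, and $\bar T_\alpha=T_{-\alpha}$.

The joint cumulant of monomials in centered Gaussian variables is the sum, over connected pairings, of the products of covariances~\cite{pt}. Here $\E x_\omega x_\eta=\mathbf 1[\omega+\eta=0]$. For $d\ge1$, therefore, $\kappa(V_\alpha,\bar V_{\beta_1},\dots,\bar V_{\beta_d})$ is the number of connected diagrams on the vertices $\alpha,-\beta_1,\dots,-\beta_d$, times a normalization in $(0,1]$. The same holds with $\varphi_\gamma$ and $\gamma$ in place of $V_\alpha$ and $\alpha$.

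These diagrams have no loops. No two slots of a triple or of $\gamma$ are opposite, and a loop would isolate a vertex with two slots. It follows that the $V_\alpha$ are orthonormal and are orthogonal to $\varphi_\gamma$.

\textit{Step 2: A change of parameters.} Work with formal power series in $t=(t_\beta)_{\beta\in\mathcal A}$. Let $Z(t)=\E\exp(\sum_\beta t_\beta\bar V_\beta)$. For a centered polynomial $f$ of one signal, put
\[
\langle f\rangle=\frac{\E f\exp(\sum_\beta t_\beta\bar V_\beta)}{Z(t)}
=\sum_{d\ge1}\frac1{d!}\sum_{\beta_1,\dots,\beta_d}\kappa(f,\bar V_{\beta_1},\dots,\bar V_{\beta_d})\,t_{\beta_1}\cdots t_{\beta_d}.
\]
Write $\mu_\alpha=\langle V_\alpha\rangle$. By orthonormality,
\begin{equation}\label{eq:inv}
t_\alpha=\mu_\alpha-\sum_{d\ge2}\frac1{d!}\sum_{\beta_1,\dots,\beta_d}\kappa(V_\alpha,\bar V_{\beta_1},\dots,\bar V_{\beta_d})\,t_{\beta_1}\cdots t_{\beta_d}.
\end{equation}
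The series $\langle\varphi_\gamma\rangle$ has no linear term. Substituting~\eqref{eq:inv} into it repeatedly gives
\begin{equation}\label{eq:tree}
\langle\varphi_\gamma\rangle=\sum_{p\ge2}\ \sum_{\beta_1,\dots,\beta_p}c_\gamma(\beta_1,\dots,\beta_p)\,\mu_{\beta_1}\cdots\mu_{\beta_p}.
\end{equation}
The coefficient $c_\gamma(\beta_1,\dots,\beta_p)$ is a sum over plane rooted trees in which every internal node has at least two children. The root has label $\gamma$, the leaves have labels $\beta_1,\dots,\beta_p$ in order, and the other labels range over $\mathcal A$. An internal node with $d$ children contributes $\pm1/d!$ times the cumulant of its label with the labels of its children.

\textit{Step 3: The coefficients.} Consider a labeled tree with a nonzero contribution, and choose a connected diagram at each internal node.

We first show that the vertices $\gamma,-\beta_1,\dots,-\beta_p$ admit a connected diagram. Take an internal node other than the root, with label $\alpha$, and delete the vertex $\alpha$ from its own diagram. By Lemma~\ref{lem:flow}(i), each remaining component was attached to $\alpha$ by at least two edges. Since $\alpha$ has at most three slots, there is only one component. Its unmatched slots carry $-\alpha$, so it can replace the vertex $-\alpha$ in the diagram of the parent. Replacing a vertex by a connected graph preserves connectivity. Doing this at every such node gives the required diagram.

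That diagram has $p+1$ vertices and at most $(3p+4)/2$ edges. There are $2^p$ choices for the sizes of the $\beta_k$, and at most $(3p+4)^{(3p+4)/2}$ matchings. By Lemma~\ref{lem:flow}(ii), the number of tuples $(\gamma,\beta_1,\dots,\beta_p)$ with a nonzero coefficient is at most $(Cp)^{3p/2}L^{p/2+2}$.

We next bound one coefficient. The tree has at most $p-1$ internal nodes, so there are at most $16^p$ shapes. Since there are no loops, every frequency in the label of an internal node occurs in the label of a child, and hence at a leaf. Each internal label thus has at most $(3p+1)^3$ possible values. Each diagram has at most $3p+4$ slots, and together they have at most $4+3p+6(p-2)\le9p$. So the product of the cumulants is at most $(3p+4)^{9p/2}$. Altogether $|c_\gamma|\le(Cp)^{15p/2}$, and
\begin{equation}\label{eq:coef}
\sum_{\gamma\in\mathcal Q}\ \sum_{\beta_1,\dots,\beta_p}|c_\gamma(\beta_1,\dots,\beta_p)|^2\le(Cp)^{17p}L^{p/2+2}.
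\end{equation}
Symmetrize $c_\gamma$ in its $p$ arguments. This preserves~\eqref{eq:tree} and~\eqref{eq:coef}.

\textit{Step 4: The certificate.} Note that $D\le K$, and define
\[
h_\gamma=\sqrt K\sum_{p=2}^D\binom Kp^{-1}\sum_{j_1<\dots<j_p}\ \sum_{\beta_1,\dots,\beta_p}c_\gamma(\beta_1,\dots,\beta_p)\prod_{k=1}^pV_{\beta_k}(\bb X^{j_k}).
\]
The signals are independent, so
\begin{align*}
\E\,\Phi_\gamma\,e^{\sum_\beta t_\beta\bar T_\beta}&=\sqrt K\,Z(t)^K\langle\varphi_\gamma\rangle,\\
\E\,h_\gamma\,e^{\sum_\beta t_\beta\bar T_\beta}&=\sqrt K\,Z(t)^K\sum_{p=2}^D\ \sum_{\beta_1,\dots,\beta_p}c_\gamma(\beta_1,\dots,\beta_p)\,\mu_{\beta_1}\cdots\mu_{\beta_p}.
\end{align*}
The $\mu_\beta$ have no constant term. By~\eqref{eq:tree}, the two series therefore agree through degree $D$. Thus $\Phi_\gamma-h_\gamma$ is orthogonal to every monomial of degree at most $D$ in the data, and $\E|\Pi_D\Phi_\gamma|^2\le\E|h_\gamma|^2$.

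The products appearing in $h_\gamma$ are orthonormal. Using~\eqref{eq:coef}, $\binom Kp\ge(K/p)^p$ and $|\mathcal Q|\ge L^3/2$, we obtain
\[
\frac1{|\mathcal Q|}\sum_\gamma\E|h_\gamma|^2\le\frac{2K}L\sum_{p=2}^D\Bigl(\frac{Cp^{18}\sqrt L}K\Bigr)^p
\le\frac{2C^2}K\sum_{p\ge2}p^{36}\,2^{2-p},
\]
provided that $C_2\ge2C$. The last series converges, which proves the theorem for $C_2$ large enough.
\end{proof}

In particular, for $K=L^{1/2+\epsilon}$ with any fixed $\epsilon>0$, polynomials of degree $L^{\epsilon/19}$ fail, even with exact third moments.

\section{Discussion}\label{sec:disc}

\subsection{Meaning of the Lower Bounds}

Theorems~\ref{thm:ld}(i) and~\ref{thm:het} are unconditional statements about polynomials. They are evidence of hardness for general polynomial-time algorithms, not a proof of it. Theorem~\ref{thm:ld}(ii) shows that the polynomial class is strong enough to reach the threshold. The evidence is weaker for exact moments, where algebraic methods that do not tolerate noise can sometimes outperform low-degree polynomials.

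\subsection{Open Questions}

Our thresholds are determined up to logarithmic factors, and we have not optimized the powers of $D$. The precise tradeoff between sample size and subexponential running time remains open. The signals in Theorem~\ref{thm:het} have their constant component removed, which is used to exclude bridges. All of the proofs rely on scalar characters. An extension to non-Abelian groups, and to the rotations and projections of cryo-electron microscopy, would need a replacement for the flow count.

\section{Conclusion}

When the noise is too strong to align pairs of observations, a regular signal can be learned in polynomial time from $\sigma^6/\sqrt L$ observations, up to logarithmic factors. Low-degree polynomials cannot do substantially better, although exhaustive search can. The same factor $\sqrt L$ limits the number of signals that low-degree polynomials can separate from three moments. In both problems it arises from counting flows on connected cubic graphs.

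\end{document}
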